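\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\CondG}{CondG}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Anchored alternating conditional gradient method:\\ finite termination for convex feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the feasibility problem for two compact convex sets $A,B\subset\R^n$ that are accessible only through linear optimization oracles. The alternating conditional gradient method of D\'iaz Mill\'an, Ferreira and Prudente solves it in the limit. We show that a variant, in which one set is contracted slightly towards a random point, solves it exactly. Suppose that an unknown point of $A$ is the center of a ball of radius $r$ contained in $B$, and let $\kappa=\diam(A\cup B)/r$. Given a rough lower estimate of $r$, the method finds a point of $A\cap B$ with probability at least $1-\delta$ after $O(\kappa^2\log^3(n\kappa/\delta))$ oracle calls. This is optimal up to logarithmic factors: in high dimension every randomized method needs $\Omega(\kappa^2\log n)$ calls. Every deterministic method needs $\Omega(n)$ calls, already for $\kappa=6$. Without the assumption on $r$, the iterates still converge to a common point or to a pair realizing the distance between the sets, under weaker conditions on the forcing parameters than before.
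\end{abstract}

{\bf Keywords:} Convex feasibility problem, conditional gradient method, inexact projections, finite termination, oracle complexity, Macbeath regions.

{\bf AMS:} 65K05, 90C25, 90C60, 52A20.

\section{Introduction}
Given nonempty compact convex sets $A,B\subset\R^n$, the {\it convex feasibility problem} asks us to
\begin{equation}\label{eq:prob}
\mbox{find } x_*\in A\cap B.
\end{equation}
The standard tool for it is the alternating projection method \cite{CG,vN}. For many sets, however, a projection costs far more than a call to a {\it linear optimization (LO) oracle}, which returns a maximizer of a given linear function over the set. D\'iaz Mill\'an, Ferreira and Prudente \cite{DFP} therefore replaced each projection by a run of the conditional gradient (CondG) method \cite{FW}, stopped by a relative error test with forcing parameters $\gamma_k,\theta_k,\lambda_k$. Their {\it alternating conditional gradient (ACondG) method} produces one sequence in each set. Their main theorems state that these sequences converge to a common point if $A\cap B\ne\varnothing$ and the parameters are small enough, and to a pair realizing $\dist(A,B)$ if $A\cap B=\varnothing$ and the parameters are summable. No bound on the total number of oracle calls is given. In their experiments the method stopped after finitely many iterations whenever $A\cap B$ had interior points. They left this observation, and the case of several sets, for further study.

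The aim of this paper is to strengthen convergence to {\it finite termination with a nearly optimal number of oracle calls}. Throughout, $D>0$ is a known upper bound on $\diam(A\cup B)$. The regularity assumption for finite termination is that $A$ meets the interior of $B$:
\begin{equation}\label{eq:S}
\mbox{there are $c\in A$ and $r>0$ such that $B$ contains the ball with center $c$ and radius $r$.}
\end{equation}
The point $c$ is unknown, and $A$ may have empty interior. We write $\kappa:=D/r\ge2$. Our {\it anchored ACondG method} alternates between $A$ and a copy of $B$ that is contracted, by a vanishing amount, towards a randomly computed point of $B$, the {\it anchor}. The main result, Theorem~\ref{th:main}, is as follows. The method has both convergence properties above. Moreover, under \eqref{eq:S} and given any $\omega\in(0,r]$, it finds a point of $A\cap B$ with probability at least $1-\delta$ after
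\begin{equation}\label{eq:bound}
O\Big(\kappa^2\log^3\frac{nD}{\omega\delta}\Big)
\end{equation}
LO calls in total. If $r$ is known, a second choice of anchor gives $O(\kappa^4\log(n\kappa/\delta))$. In the other direction, every randomized method needs $\Omega(\kappa^2\log n)$ calls when $150\le\kappa\le n^{1/5}$, and every deterministic method needs at least $(n-1)/2$ calls when $\kappa=6$. Thus \eqref{eq:bound} is optimal up to logarithmic factors. For each fixed $\kappa\ge150$ the randomized complexity is $\Theta(\log n)$, exponentially smaller than the deterministic one. Along the way we remove two of the three restrictions that \cite{DFP} places on the forcing parameters for intersecting sets, and the summability of $(\lambda_k)_{k\in\N}$ for disjoint sets. We also treat several sets, and show that the original method need not terminate when $A\cap B$ has interior points.

Let us compare this with earlier work. The closest result is due to Braun, Pokutta and Weismantel \cite{BPW}. Taking one CondG step per set, they find points of two intersecting sets at distance $\varepsilon$ with $O(D^2/\varepsilon^2)$ calls. For polytopes they recover an exact solution by linear programming, and $\varepsilon$ is then replaced by the least positive distance between convex hulls of subsets of the vertices. Linear rates for approximate solutions are known for polytopes \cite{IMCWP} and under interiority assumptions \cite{BT,GM}; recent splitting methods \cite{HW} also reach feasibility only in the limit. Cutting plane methods \cite{GLS,HWP,LSW} have logarithmic dependence on the accuracy, but their oracle bounds are at least linear in $n$. Finite termination under a Slater condition is well studied when projections or subgradients are available \cite{BBILS,DI,KRZ}. These supply a separating hyperplane at every infeasible point, however close to the set, which an LO call does not. We know of no earlier bound for solving \eqref{eq:prob} exactly with LO oracles that is polynomial in $\kappa$ and sublinear in $n$.

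Several ingredients are borrowed. The mechanism behind the linear rate is that of \cite{BT,GM}. Perturbations that vanish more slowly than any geometric sequence appear in \cite{DI,KRZ}. Epelman and Freund \cite{EF} use a {\it known} interior point of a cone to turn a linear rate into an exact solution of a conic system. The difficulty here is that no interior point is known, and the convex hull of fewer than $n$ oracle answers has empty interior. Our main new tool is Theorem~\ref{th:anchor}: a weighted average of the midpoints of $O(\log n)$ approximate chords with random directions is an interior point, wherever the chords are placed. It was suggested by the theorem of Ewald, Larman and Rogers \cite{ELR} that the directions of segments in the boundary of a convex body form a null set. Like their proof, ours uses the regions of Macbeath \cite{Mac}.

The paper is organized as follows. Section~\ref{sec:pre} collects basic facts, and Section~\ref{sec:condg} treats the CondG method. The anchored method is analyzed in Section~\ref{sec:given} for a given anchor, and in Section~\ref{sec:random} for a random one. Section~\ref{sec:lower} contains the counterexample and the lower bounds. Section~\ref{sec:concl} lists what remains open.

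\bigskip
\noindent{\bf Notation.} We write $\N=\{0,1,\ldots\}$, $\|\cdot\|$ for the Euclidean norm and $\U$ for the closed unit ball. For a closed convex set $C$, $P_C$ is the projection onto $C$ and $h_C(g):=\sup_{z\in C}\ip{g}{z}$. Volumes of subsets of a subspace are taken in that subspace. Oracles and methods are assumed to be measurable, and arithmetic is exact.

\section{Preliminaries}\label{sec:pre}
For a compact convex set $C$, $v\in\R^n$ and $w\in C$, define the {\it gap}
$$
G_C(v,w):=\max_{z\in C}\ip{v-w}{z-w}\ge0 .
$$
It vanishes exactly when $w=P_C(v)$. We will use the identity
\begin{equation}\label{eq:three}
\|w-z\|^2=\|v-z\|^2-\|v-w\|^2+2\ip{v-w}{z-w},\qquad v,w,z\in\R^n,
\end{equation}
and the following direct consequence of the definition:
\begin{equation}\label{eq:sumgap}
G_A(y,x)+G_B(x,y)=\|x-y\|^2+h_{B-A}(x-y),\qquad x\in A,\ y\in B.
\end{equation}
The next lemma is the standard fact on quasi-Fej\'er sequences; see \cite{Com}.

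\begin{lemma}\label{le:fejer}
Let $\varnothing\neq S\subset\R^n$, and let $\beta_k,\nu_k\ge0$ with $\sum_k\nu_k<\infty$. Suppose that $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\beta_k+\nu_k$ for all $z\in S$ and all large $k$. Then $\beta_k\to0$. If $(x^k)_{k\in\N}$ has a cluster point in $S$, then it converges to that point.
\end{lemma}

Let $K\subset\R^n$ be compact and convex, and let $W$ be a subspace. For $z\in\R^n$ with $P_Wz\in P_WK$, the {\it Macbeath region} of $P_WK$ at $P_Wz$, translated to the origin, is
$$
M_W(z):=\{u\in W:\ P_Wz+u\in P_WK,\ \ P_Wz-u\in P_WK\}.
$$
It is compact, convex and symmetric about $0$, and its diameter is at most $\diam K$. The definition gives at once, for such points $z,z'$,
\begin{align}
M_W(tz+(1-t)z')&\supset tM_W(z) &&\mbox{for } t\in[0,1],\label{eq:M1}\\
M_{W'}(z)&\supset P_{W'}M_W(z)&&\mbox{for subspaces } W'\subset W,\label{eq:M2}\\
h_K(e)-\ip{e}{z}&\ge h_{M_W(z)}(e)&&\mbox{for } e\in W.\label{eq:M3}
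\end{align}

\begin{lemma}\label{le:density}
If $\xi$ is uniformly distributed in $\U$ and $\dim W=m\ge1$, then $P_W\xi$ has density at most $n^m$.
\end{lemma}
\begin{proof}
Let $v_j$ be the volume of the unit ball of $\R^j$, with $v_0=1$. The density is at most $v_{n-m}/v_n$. The ball contains the double cone over an equatorial section, so $v_j\ge2v_{j-1}/j$.
\end{proof}

\section{Conditional gradient (CondG) method}\label{sec:condg}
Let $C$ be compact and convex. A {\it CondG step in $C$ from $w\in C$ towards $v$} calls the LO oracle for a maximizer $z$ of $\ip{v-w}{\cdot}$ over $C$, which gives $G:=G_C(v,w)=\ip{v-w}{z-w}$, and moves to
\begin{equation}\label{eq:step}
w':=w+t(z-w),\qquad t:=\min\{1,\ G/\|z-w\|^2\},
\end{equation}
with $t:=0$ if $G=0$. For $\gamma,\theta,\lambda\ge0$ we use the relative tolerance of \cite{DFP},
$$
\varphi_{\gamma,\theta,\lambda}(u,v,w):=\gamma\|v-u\|^2+\theta\|w-v\|^2+\lambda\|w-u\|^2 .
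$$
Algorithm~\ref{alg:condg} differs from the procedure in \cite{DFP} in three respects. It always starts at $u$, it takes at least one step, and it allows an additional absolute error $\varepsilon$.

\begin{algorithm}[ht]
\begin{description}
\item[Input:] A tolerance $\varphi=\varphi_{\gamma,\theta,\lambda}$, $\varepsilon>0$, $u\in C$ and $v\in\R^n$. Put $w_0:=u$ and $\ell:=0$.
\item[Step 1.] Compute $G_C(v,w_\ell)$ with one LO call.
\item[Step 2.] If $\ell\ge1$ and $G_C(v,w_\ell)\le\varphi(u,v,w_\ell)+\varepsilon$, then {\bf stop} and return $w^+:=w_\ell$.
\item[Step 3.] Obtain $w_{\ell+1}$ from $w_\ell$ by \eqref{eq:step}, increase $\ell$ by one, and return to Step 1.
\end{description}
\caption{$w^+:=\CondG_C(\varphi,\varepsilon,u,v)$}\label{alg:condg}
\end{algorithm}

\begin{lemma}\label{le:step}
Let $w'$ be given by \eqref{eq:step}, and put $\Delta:=\|v-w\|^2-\|v-w'\|^2$. If $R>0$ is at least $\max\{\diam C,\|v-w\|\}$, then $\Delta\ge0$ and
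$$
G_C(v,w)\le R\sqrt\Delta,\qquad\qquad G_C(v,w')\le2R\sqrt\Delta .
$$
\end{lemma}
\begin{proof}
Since $t\|z-w\|^2\le G$, we have $\Delta=2tG-t^2\|z-w\|^2\ge tG\ge\|w'-w\|^2$. Since $G\le R^2$ and $\|z-w\|\le R$, we have $t\ge G/R^2$. This gives the first inequality. For $y\in C$,
$$
\ip{v-w'}{y-w'}=\ip{v-w}{y-w}-tG+\ip{w-w'}{y-w'}\le G+R\|w'-w\|\le2R\sqrt\Delta,
$$
which gives the second.
\end{proof}

By Lemma~\ref{le:step}, every step after the first lowers $\|v-w_\ell\|^2$ by at least $\varepsilon^2/R^2$. Hence Algorithm~\ref{alg:condg} stops, and $\|w^+-v\|\le\|u-v\|$. This monotonicity lets us simplify the tolerance.

\begin{lemma}\label{le:key}
Let $u,w\in C$, $\lambda<1/2$ and $\Delta:=\|u-v\|^2-\|w-v\|^2$. If $G_C(v,w)\le\varphi_{\gamma,\theta,\lambda}(u,v,w)+\varepsilon$, then
$$
(1-2\lambda)\,G_C(v,w)\le(\gamma+\theta)\|w-v\|^2+(\gamma+\lambda)\Delta+\varepsilon .
$$
\end{lemma}
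\begin{proof}
Identity \eqref{eq:three} with $z=u$ gives $\|w-u\|^2\le\Delta+2G_C(v,w)$. Insert this and $\|v-u\|^2=\|w-v\|^2+\Delta$ into the hypothesis.
\end{proof}

\section{The ACondG method with a given anchor}\label{sec:given}
Fix an anchor $b\in B$, and define for $k\in\N$
$$
\alpha_k:=\frac1{(k+2)^2},\qquad \varepsilon_k:=\frac{D^2}{(k+2)\ln^2(k+2)},\qquad B_k:=(1-\alpha_k)B+\alpha_kb .
$$
Both sequences are summable, and $B_k\subset B_{k+1}\subset B$. Every point of $B$ is within $\alpha_kD$ of $B_k$. An LO call for $B_k$ is one LO call for $B$.

\begin{algorithm}[ht]
\begin{description}
\item[Step 0.] Take $x^0\in A$ and $y^0\in B_0$, for instance $y^0=b$. Take $\gamma_k,\theta_k,\lambda_k\ge0$, write $\varphi_k:=\varphi_{\gamma_k,\theta_k,\lambda_k}$, and put $k:=0$.
\item[Step 1.] Compute $y^{k+1}:=\CondG_{B_k}(\varphi_k,\varepsilon_k,y^k,x^k)$.
\item[Step 2.] Compute $x^{k+1}:=\CondG_{A}(\varphi_k,\varepsilon_k,x^k,y^{k+1})$.
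\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\caption{Anchored ACondG method}\label{alg:main}
\end{algorithm}

We study the infinite sequences; a stopping test is given in Section~\ref{sec:finite}. Note that $x^k\in A$ and $y^k\in B_k$. Put
$$
\rho_k:=\|x^k-y^k\|,\qquad\bar\rho_k:=\|x^k-y^{k+1}\|,\qquad\Delta_k:=\rho_k^2-\rho_{k+1}^2 .
$$
Then $D\ge\rho_k\ge\bar\rho_k\ge\rho_{k+1}$, so $(\Delta_k)_{k\in\N}$ is nonnegative and summable. Each single CondG step of iteration $k$ lowers the squared distance between the two current points by at most $\Delta_k$.

In the next two subsections we {\it assume that}
\begin{equation}\label{eq:H}
\limsup_{k\to\infty}\,(\gamma_k+\theta_k+\lambda_k)<1/2 .
\end{equation}
Choose $\sigma<1$ with $2(\gamma_k+\theta_k+\lambda_k)\le\sigma$ for all large $k$. For these $k$ put
$$
\mu_k:=\frac{2(\gamma_k+\theta_k)}{1-2\lambda_k}\le\frac{\sigma-2\lambda_k}{1-2\lambda_k}\le\sigma,\qquad\quad
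\nu_k:=\frac{\Delta_k+2\varepsilon_k+2\alpha_kD^2}{1-\sigma}.
$$
The $\nu_k$ are summable. Since $G_B(x^k,y^{k+1})\le G_{B_k}(x^k,y^{k+1})+\alpha_kD^2$, Lemma~\ref{le:key} gives, for all large $k$,
\begin{equation}\label{eq:gaps}
2G_B(x^k,y^{k+1})\le\mu_k\bar\rho_k^{\,2}+\nu_k,\qquad\quad 2G_A(y^{k+1},x^{k+1})\le\mu_k\rho_{k+1}^2+\nu_k .
\end{equation}

\subsection{The anchored method for two sets with nonempty intersection}
\begin{theorem}\label{th:cons}
If $A\cap B\ne\varnothing$ and \eqref{eq:H} holds, then $(x^k)_{k\in\N}$ and $(y^k)_{k\in\N}$ converge to the same point of $A\cap B$.
\end{theorem}
\begin{proof}
Let $z\in A\cap B$. By \eqref{eq:three} and \eqref{eq:gaps}, for all large $k$,
$$
\|y^{k+1}-z\|^2\le\|x^k-z\|^2+\nu_k,\qquad \|x^{k+1}-z\|^2\le\|y^{k+1}-z\|^2-(1-\sigma)\rho_{k+1}^2+\nu_k .
$$
Adding these and applying Lemma~\ref{le:fejer} gives $\rho_k\to0$. Hence every cluster point of the bounded sequence $(x^k)_{k\in\N}$ lies in $A\cap B$. By the same lemma this sequence converges, and $(y^k)_{k\in\N}$ has the same limit.
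\end{proof}

\subsection{The anchored method for two sets with empty intersection}
\begin{theorem}\label{th:incons}
If \eqref{eq:H} holds and $\sum_k(\gamma_k+\theta_k)<\infty$, then $x^k\to x^*\in A$ and $y^k\to y^*\in B$, where $\|x^*-y^*\|=\dist(A,B)$.
\end{theorem}
\begin{proof}
Let $d:=P_{B-A}(0)$ and $E:=\{x\in A:x+d\in B\}\ne\varnothing$. Take $\bar x\in E$ and put $\bar y:=\bar x+d$. We have $\ip{d}{y-x-d}\ge0$ for all $x\in A$ and $y\in B$. In particular $\ip{d}{\bar y-y^{k+1}}\le0$ and $\ip{d}{x^{k+1}-\bar x}\le0$. The numbers $\tau_k:=\mu_kD^2+\nu_k$ are summable, and \eqref{eq:gaps} yields
$$
2\ip{x^k+d-y^{k+1}}{\bar y-y^{k+1}}\le\tau_k,\qquad 2\ip{y^{k+1}-d-x^{k+1}}{\bar x-x^{k+1}}\le\tau_k .
$$
Now \eqref{eq:three}, with $v=x^k+d$ and with $v=y^{k+1}-d$, gives
$$
\|y^{k+1}-\bar y\|^2\le\|x^k-\bar x\|^2+\tau_k,\qquad
\|x^{k+1}-\bar x\|^2\le\|y^{k+1}-\bar y\|^2-\|y^{k+1}-x^{k+1}-d\|^2+\tau_k .
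$$
By Lemma~\ref{le:fejer}, $y^k-x^k\to d$. So the cluster points of $(x^k)_{k\in\N}$ lie in $E$, the sequence converges to some $x^*\in E$, and $y^k\to x^*+d$.
\end{proof}

One need not know in advance which case holds. The {\it switching rule} is the following. Start with $\gamma_k=\theta_k=\lambda_k=1/8$. At the beginning of iteration $k$, spend two LO calls on the separation test $h_{B-A}(x^k-y^k)<0$ of \cite{BPW}. From its first success on, put $\gamma_k=\theta_k=0$.

\begin{lemma}\label{le:switch}
Under the switching rule, the test succeeds at some iteration if and only if $A\cap B=\varnothing$.
\end{lemma}
\begin{proof}
A success shows that $0\notin B-A$. If there is none, then \eqref{eq:sumgap} gives $\rho_k^2\le G_A(y^k,x^k)+G_B(x^k,y^k)$ for all $k$. The first gap is at most $(\rho_k^2+\nu_{k-1})/2$ by \eqref{eq:gaps}. The second is at most $D\sqrt{\Delta_k}+\alpha_kD^2$, by Lemma~\ref{le:step} applied to the first CondG step of iteration $k$. Hence $\rho_k\to0$, and the sets intersect.
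\end{proof}

\begin{remark}
Theorems~\ref{th:cons} and \ref{th:incons} use only monotonicity and the stopping inequality. They therefore also hold for the method ACondG-2 of \cite{DFP}, provided its inner loops start at the previous iterate and stop. For intersecting sets, \cite{DFP} requires in addition $\sup_k\theta_k<1/4$ and $\sup_k(\gamma_k+2\lambda_k)<1/2$; for disjoint sets it requires $\sum_k\lambda_k<\infty$. For that method the constant in \eqref{eq:H} is sharp. Indeed, take $A=[0,1]$, $B=[-1,0]$, $x^0=1$, $y^0=-1$ and $\gamma_k+\theta_k=1/2$. Both gaps and both tolerances equal $2$, so the iterates never move.
\end{remark}

\subsection{Finite termination of the anchored method}\label{sec:finite}
In this subsection we {\it assume that \eqref{eq:S} holds and that $\gamma_k+\theta_k\ge s>0$ for all $k$}. For $\eta\in(0,D]$ consider the stopping test
\begin{equation}\label{eq:stop}
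\|x^k-y^k\|\le\alpha_k\eta .
\end{equation}

\begin{theorem}\label{th:finite}
For every anchor $b\in B$ the following statements hold.
\begin{enumerate}
\item[(i)] $\rho_k\le2D\exp(-k/(74\kappa^2))$ for all $k$, and \eqref{eq:stop} holds for all $k\ge148\kappa^2\ln\big((21\kappa)^4D/\eta\big)$.
\item[(ii)] The first $k$ iterations use at most $4k+O(s^{-1}\kappa^2\log^3\kappa)$ LO calls.
\item[(iii)] If $b+\eta\U\subset B$, then $x^k\in A\cap B$ whenever \eqref{eq:stop} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $k\ge\kappa-2$, so that $\alpha_kD\le D/\kappa^2\le r/2$. Apply Lemma~\ref{le:step} to the last CondG step of Step~1 and to the first CondG step of Step~2. This gives
$$
G_{B_k}(x^k,y^{k+1})\le2D\sqrt{\Delta_k},\qquad G_A(y^{k+1},x^k)\le D\sqrt{\Delta_k}.
$$
By \eqref{eq:S}, $h_{B_k-A}(g)\ge h_B(g)-\alpha_kD\|g\|-\ip gc\ge r\|g\|/2$ for every $g$. So \eqref{eq:sumgap}, for the sets $A$ and $B_k$, shows that $3D\sqrt{\Delta_k}\ge r\bar\rho_k/2\ge r\rho_{k+1}/2$. That is,
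$$
\rho_k^2\ge\Big(1+\frac1{36\kappa^2}\Big)\rho_{k+1}^2\ge\exp\Big(\frac{1}{37\kappa^2}\Big)\rho_{k+1}^2 .
$$
Hence $\rho_k\le D\exp(-(k-\kappa)/(74\kappa^2))$ for all $k\in\N$, which proves the first claim. Since $k+2\le296\kappa^2\exp(k/(296\kappa^2))$ and $2\cdot296^2\le21^4$, we obtain
\begin{equation}\label{eq:ratio}
\rho_k/\alpha_k\le(21\kappa)^4D\exp(-k/(148\kappa^2)),
\end{equation}
which proves the second.

(ii) Call a CondG step {\it extra} if it is not the first one of its inner loop. An iteration uses four LO calls, plus one for each extra step. Let $\bar k:=\lceil592\kappa^2\ln(21\kappa)\rceil$. For $k\ge\bar k$, \eqref{eq:ratio} shows that every gap computed in iteration $k$ is at most $D\rho_k\le\alpha_kD^2\le\varepsilon_k$. So extra steps occur only for $k<\bar k$.

Let $p$ be the squared distance between the two current points, and put $Q:=sp+\varepsilon_{\bar k}$. No CondG step increases $Q$. Before an extra step the stopping test has failed, so the gap exceeds $(\gamma_k+\theta_k)p+\varepsilon_k\ge Q$. By Lemma~\ref{le:step} the step lowers $Q$ by at least $sQ^2/D^2$, and therefore raises $1/Q$ by at least $s/D^2$. As $1/Q\le1/\varepsilon_{\bar k}$, the number of extra steps in the whole run is at most
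$$
D^2/(s\varepsilon_{\bar k})=s^{-1}(\bar k+2)\ln^2(\bar k+2)=O(s^{-1}\kappa^2\log^3\kappa).
$$

(iii) Since $y^k\in B_k$, \eqref{eq:stop} gives $x^k\in(1-\alpha_k)B+\alpha_k(b+\eta\U)\subset B$.
\end{proof}

\section{The ACondG method with a random anchor}\label{sec:random}
It remains to find an anchor for which $\log(D/\eta)$ is small. Given $\omega\in(0,D]$ and $\delta\in(0,1)$, put
\begin{equation}\label{eq:param}
J:=\lfloor\log_2n\rfloor+1,\qquad q:=\frac{44n^2D}{\omega\delta},\qquad\eta:=\frac{\omega}{4}\,q^{-8J},\qquad N_1:=8J+3,\qquad N_j:=11\quad(j\ge2).
\end{equation}
Algorithm~\ref{alg:anchor} computes approximate chords of $B$ by CondG steps in $B-B$. An LO call for $B-B$ consists of two calls for $B$, so every iterate comes with a representation $y-y'$, where $y,y'\in B$.

\begin{algorithm}[ht]
\begin{description}
\item[Step 0.] Take $z_0\in B$ and put $j:=1$.
\item[Step 1.] Draw new independent vectors $\xi_1,\ldots,\xi_{N_j}$, uniformly distributed in $(\omega/2)\U$.
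\item[Step 2.] For each $i$, take CondG steps in $B-B$ from $z_0-z_0$ towards $2\xi_i$, until the iterate $y-y'$ satisfies $\|y-y'-2\xi_i\|\le2\eta$ or $\lceil8(D/\omega)^2\ln(\omega/\eta)\rceil$ steps have been taken. Put $p_i:=(y+y')/2$.
\item[Step 3.] Put $z_j:=\frac12z_{j-1}+\frac1{2N_j}\sum_ip_i$. If $j=J$, then {\bf stop} and return $b:=z_J$. Otherwise increase $j$ by one and return to Step 1.
\end{description}
\caption{Anchor from random chords}\label{alg:anchor}
\end{algorithm}

\subsection{Midpoints of random chords}
We have no control over the position of a chord, and all the chords of one round may lie close to a common face. We will show that each round nevertheless halves the dimension of the space of directions in which the current point can be close to the boundary.

In this subsection, $q\ge44n$ is any number and $K\subset\R^n$ is a fixed compact convex set with $\diam K\le q/8$. A {\it round of size $N$ from $z\in K$} draws independent vectors $\xi_1,\ldots,\xi_N$ uniformly from $\U$, receives points $p_i$ with $p_i\pm\xi_i\in K$, and moves to
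$$
z^+:=(z+\bar p)/2\in K,\qquad\bar p:=(p_1+\cdots+p_N)/N.
$$
The $p_i$ may depend arbitrarily on all the vectors drawn so far. We {\it assume that all sizes satisfy $11\le N\le q/(4n)$}. The first lemma says that a round makes the Macbeath region large in volume.

\begin{lemma}\label{le:boost}
Fix $z\in K$ and a subspace $W$ of dimension $m\ge1$ with $\vol M_W(z)\ge q^{-(N-2)m}$. After a round of size $N$ from $z$, we have $\vol M_W(z^+)\ge q^{-2m}$ with probability at least $1-1/q$.
\end{lemma}
\begin{proof}
Write $P:=P_W$ and $M:=M_W(z)$. Choose a maximal set $S\subset PK$ for which the translates $s+M/4$, $s\in S$, are pairwise disjoint. They lie in a set of diameter at most $q/4$, and hence in a cube of that side. Therefore
$$
|S|\le q^m/\vol M\le q^{(N-1)m}.
$$
For $s\in S$ put $c_s:=(Pz+s)/2$ and $M_s:=M_W(c_s)$. These objects do not depend on the $\xi_i$. By \eqref{eq:M1}, $M_s\supset M/2$.

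By maximality, there is $s\in S$ with $u:=P\bar p-s\in M/2$. The point $c_s$ is the midpoint of $P\bar p$ and $Pz-u\in PK$. Since $P\xi_i\in M_W(p_i)$, two applications of \eqref{eq:M1} give
\begin{equation}\label{eq:catch}
P\xi_i\in N\,M_W(\bar p)\subset2N\,M_s,\qquad i=1,\ldots,N.
\end{equation}
Also, $Pz^+$ is the midpoint of $c_s$ and $c_s+u$, and $c_s+u\in PK$ because $u\in M_s$. Hence $M_W(z^+)\supset M_s/2$.

Thus, if $\vol M_W(z^+)<q^{-2m}$, then \eqref{eq:catch} holds for some $s\in S$ with $\vol M_s<2^mq^{-2m}$. For each fixed $s$ with this volume bound, Lemma~\ref{le:density} shows that \eqref{eq:catch} has probability at most $\big((4nN)^mq^{-2m}\big)^N\le q^{-Nm}$. Summing over $S$ bounds the probability of failure by $q^{-m}$.
\end{proof}

The second lemma says that a region of large volume is thick in at least half of the directions.

\begin{lemma}\label{le:split}
Let $z\in K$, $\dim W=m\ge1$ and $\vol M_W(z)\ge q^{-2m}$. There is a subspace $W'\subset W$ of dimension $m':=\lfloor m/2\rfloor$ such that
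$$
h_K(e)-\ip ez\ge q^{-6}\dist(e,W'),\qquad e\in W,
$$
and, if $m'\ge1$, $\vol M_{W'}(z)\ge q^{-9m'}$.
\end{lemma}
\begin{proof}
Write $M:=M_W(z)$. For as long as possible, choose $e_1,e_2,\ldots\in W$ with
$$
\dist(e_i,\spn\{e_1,\ldots,e_{i-1}\})=1,\qquad h_M(e_i)<q^{-6}.
$$
Suppose that $k\ge0$ vectors are chosen, and let $V$ be their span. By homogeneity, $h_M(e)\ge q^{-6}\dist(e,V)$ for all $e\in W$. Let $e_{k+1},\ldots,e_m$ be an orthonormal basis of $W\cap V^\perp$. The map $u\mapsto(\ip{e_i}{u})_{i\le m}$ from $W$ to $\R^m$ preserves volume. It sends the symmetric set $M$ into a box with $k$ sides of length $2q^{-6}\le q^{-5}$ and $m-k$ sides of length $q$. Hence $q^{-2m}\le q^{m-6k}$, that is, $k\le m/2$.

Take any $W'$ of dimension $m'$ with $V\subset W'\subset W$. The first claim follows from \eqref{eq:M3}. If $m'\ge1$, then $m\le3m'$, and Fubini's theorem gives $\vol M\le q^{m-m'}\vol P_{W'}M$. By \eqref{eq:M2}, $\vol M_{W'}(z)\ge q^{-3m}\ge q^{-9m'}$.
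\end{proof}

\begin{lemma}\label{le:induct}
Let $0\le j\le J$. Fix $z\in K$ and a subspace $W$ of dimension $m<2^j$. Let $z^*$ result from $j$ successive rounds of prescribed sizes, starting from $z$. If $m\ge1$, assume that $\vol M_W(z)\ge q^{-(N-2)m}$, where $N$ is the size of the first round. Then, with probability at least $1-j/q$,
$$
f(e):=h_K(e)-\ip e{z^*}\ge q^{-8j}\|e\|\qquad\mbox{for all } e\in W.
$$
\end{lemma}
\begin{proof}
We use induction on $j$. There is nothing to prove if $m=0$, which covers $j=0$. Let $m\ge1$. By Lemma~\ref{le:boost}, with probability at least $1-1/q$ the first round ends at a point $z^+$ with $\vol M_W(z^+)\ge q^{-2m}$. Fix such an outcome, and take $W'$ from Lemma~\ref{le:split} applied to $z^+$. We have $\dim W'<2^{j-1}$. The remaining rounds have size at least $11$ and use independent vectors, so the induction hypothesis applies to $z^+$ and $W'$. Thus, with conditional probability at least $1-(j-1)/q$, we have $\|e'\|\le q^{8(j-1)}f(e')$ for all $e'\in W'$.

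Suppose that this holds. Let $e\in W$, $e':=P_{W'}e$ and $e'':=e-e'$. The point $z^*$ is a convex combination of points of $K$ in which $z^+$ has weight $2^{1-j}\ge1/n\ge1/q$. Therefore
$$
f(e)\ge q^{-1}\big(h_K(e)-\ip e{z^+}\big)\ge q^{-7}\|e''\|.
$$
The function $f$ is Lipschitz with constant $\diam K\le q/8$, so $f(e')\le(1+q^8/8)f(e)$. Consequently
$$
\|e\|\le\|e'\|+\|e''\|\le q^{8(j-1)}\big(1+q^8/8+q^7\big)f(e)\le q^{8j}f(e).\qedhere
$$
\end{proof}

\subsection{Computing the anchor}
\begin{theorem}\label{th:anchor}
Algorithm~\ref{alg:anchor} always stops and returns a point $b\in B$. If \eqref{eq:S} holds with $r\ge\omega$, then it uses $O(\kappa^2J^2\log q)$ LO calls, and $b+\eta\U\subset B$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The first assertion is clear. Assume \eqref{eq:S} with $r\ge\omega$, so that $2r\U\subset B-B$ and $\|2\xi_i\|\le r$. For $w\in B-B$ and $g:=2\xi_i-w$,
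$$
G_{B-B}(2\xi_i,w)=h_{B-B}(g)-\ip g{2\xi_i}+\|g\|^2\ge r\|g\|.
$$
By Lemma~\ref{le:step} with $R=2D$, each step multiplies $\|g\|^2$ by at most $1-1/(4\kappa^2)$. Initially $\|g\|\le\omega$. So the accuracy required in Step~2 is reached within $\lceil8\kappa^2\ln(\omega/\eta)\rceil=O(\kappa^2J\log q)$ steps, which respects the limit imposed there. There are at most $19J$ chords, and the bound on the calls follows.

Rescale so that $\omega=2$. Then the $\xi_i$ are uniform in $\U$ and $\eta=q^{-8J}/2$. Put $K:=B+\eta\U$. The points $p_i+\xi_i$ and $p_i-\xi_i$ are within $\eta$ of $y$ and $y'$ respectively, so they lie in $K$. By \eqref{eq:param}, $\diam K\le3D/\omega\le q/8$ and $11\le N_j\le11n\le q/(4n)$. Hence the algorithm performs $J$ rounds in the sense of the previous subsection. The region $M_{\R^n}(z_0)$ contains $\eta\U$, and thus a cube of side $2\eta/\sqrt n\ge q^{-8J-1}=q^{-(N_1-2)}$. Lemma~\ref{le:induct} with $W=\R^n$ shows that, with probability at least $1-J/q\ge1-\delta$,
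$$
h_B(e)-\ip eb=h_K(e)-\ip eb-\eta\|e\|\ge\eta\|e\|\qquad\mbox{for all } e\in\R^n .
$$
This means that $b+\eta\U\subset B$.
\end{proof}

If $r$ is known and $\kappa$ is small, a simpler procedure saves two logarithms. It combines a random test with the use of CondG steps to produce cuts, a device that appears in \cite{GK}.

\begin{lemma}\label{le:second}
Assume \eqref{eq:S} with $r$ known, and put $\hat\eta:=\delta r/(120n\kappa^2)$. With $O(\kappa^4\log(n\kappa/\delta))$ LO calls one can compute $b\in B$ such that $b+\hat\eta\U\subset B$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Start with $z:=z_0\in B$ and repeat the following trial. Draw a new $\xi$ uniformly from $(r/4)\U$. For each of the two points $v=z\pm\xi$, take CondG steps in $B$ from $z_0$ towards $v$ until the iterate $w$ satisfies $\|v-w\|\le\hat\eta$ or $G_B(v,w)\le r\|v-w\|/4$. If both runs end with $\|v-w\|\le\hat\eta$, return the midpoint $b$ of their last iterates. Otherwise choose a run with $\|v-w\|>\hat\eta$, put $g:=(v-w)/\|v-w\|$, and replace $z$ by $z-rg/2$.

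In the latter case, $\ip gc+r\le h_B(g)\le\ip gw+r/4\le\ip gv+r/4\le\ip gz+r/2$. So the update lowers $\|z-c\|^2$ by at least $r^2/4$. Hence there are at most $4\kappa^2+1\le5\kappa^2$ trials, and always $\|z-c\|\le D$ and $\|v-w\|\le3D$. By Lemma~\ref{le:step} with $R=3D$, each step multiplies $\|v-w\|^2$ by at most $1-1/(144\kappa^2)$. This gives the bound on the calls.

Suppose that a trial starts with $z+2\hat\eta\U\not\subset B$. Before $\xi$ is drawn, fix a unit vector $e$ with $h_B(e)<\ip ez+2\hat\eta$. The trial can return a point only if $|\ip e\xi|\le3\hat\eta$. By Lemma~\ref{le:density}, this has probability at most $24n\hat\eta/r=\delta/(5\kappa^2)$. So with probability at least $1-\delta$ the last trial has $z+2\hat\eta\U\subset B$. Finally, $\|b-z\|\le\hat\eta$.
\end{proof}

\subsection{The complete method}
\begin{theorem}\label{th:main}
Let $A,B\subset\R^n$ be nonempty, compact and convex, and let $\omega\in(0,D]$ and $\delta\in(0,1)$. Compute $b$ by Algorithm~\ref{alg:anchor}, and run Algorithm~\ref{alg:main} with the switching rule.
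\begin{enumerate}
\item[(i)] If $A\cap B\ne\varnothing$, then $(x^k)_{k\in\N}$ and $(y^k)_{k\in\N}$ converge to the same point of $A\cap B$.
\item[(ii)] If $A\cap B=\varnothing$, then a separating hyperplane is found, and the sequences converge to $x^*\in A$ and $y^*\in B$ with $\|x^*-y^*\|=\dist(A,B)$.
\item[(iii)] If \eqref{eq:S} holds with $r\ge\omega$, then the test \eqref{eq:stop}, with $\eta$ from \eqref{eq:param}, is met after a total of
$$
O\Big(\kappa^2\log^2(2n)\,\log\frac{nD}{\omega\delta}+\kappa^2\log^3\kappa\Big)
$$
LO calls. With probability at least $1-\delta$, every $x^k$ that meets the test belongs to $A\cap B$.
\end{enumerate}
Items (i) and (ii), and the bound on the calls, hold for every outcome of the random choices. If $r$ is known and the pair $(b,\hat\eta)$ of Lemma~\ref{le:second} is used instead, then (iii) holds with the bound $O(\kappa^4\log(n\kappa/\delta))$.
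\end{theorem}
\begin{proof}
The switching rule satisfies \eqref{eq:H}. Item (i) is Theorem~\ref{th:cons}, and (ii) follows from Lemma~\ref{le:switch} and Theorem~\ref{th:incons}. Under \eqref{eq:S} the rule never switches, so Theorem~\ref{th:finite} applies with $s=1/4$. Including the separation tests, Algorithm~\ref{alg:main} meets \eqref{eq:stop} after $O(\kappa^2\log(\kappa D/\eta)+\kappa^2\log^3\kappa)$ calls. We have $\log(\kappa D/\eta)=O(J\log q)$ and $\log(\kappa D/\hat\eta)=O(\log(n\kappa/\delta))$. It remains to apply Theorem~\ref{th:anchor} or Lemma~\ref{le:second}, together with Theorem~\ref{th:finite}(iii).
\end{proof}

\begin{corollary}
Let $C_0,\ldots,C_m\subset\R^n$ be compact convex sets whose union has diameter at most $D$. Suppose that $c+r\U\subset C_1\cap\cdots\cap C_m$ for some $c\in C_0$ and $r\ge\omega$. Then a point of $C_0\cap\cdots\cap C_m$ can be found with probability at least $1-\delta$ using $O\big(m\kappa^2\log^3(mnD/(\omega\delta))\big)$ LO calls for each set.
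\end{corollary}
\begin{proof}
We use the product space of Pierra \cite{Pie}. The sets $A:=\{(x,\ldots,x):x\in C_0\}$ and $B:=C_1\times\cdots\times C_m$ in $\R^{mn}$ satisfy \eqref{eq:S} with the same $r$ and with diameter bound $\sqrt m\,D$. An LO call for either needs at most one call for each $C_i$. Apply Theorem~\ref{th:main}.
\end{proof}

\section{Examples and lower bounds}\label{sec:lower}
We first show that the finite termination observed in \cite{DFP} is not a general property of the original method.

\begin{example}
Let $A:=\conv\{(-1,-1),(1,1),(-1,1)\}$ and $B:=[-1,1]\times[-1,0]$. Their intersection has interior points. Run ACondG-2 of \cite{DFP} with any parameters satisfying $\gamma_k+\theta_k\le1$, starting each inner loop at the previous iterate. Suppose that $x^k=(t,t)$ and $y^k=(2t,0)$ with $0<t\le1/2$. In $B$ the oracle returns $(-1,0)$. The gap $t+2t^2$ exceeds the tolerance, which is at most $2t^2$, and one step leads to the exact projection $y^{k+1}=(t,0)$. In $A$ the oracle returns $(-1,-1)$. The gap $t+t^2$ exceeds the tolerance, which is at most $t^2$, and one step leads to the exact projection $x^{k+1}=(t/2,t/2)$. So from $x^0=(1/2,1/2)$ and $y^0=(1,0)$, no iterate ever lies in $A\cap B$.
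\end{example}

The bounds below apply to arbitrary methods. Their computations between calls are unrestricted, and their output need not be a combination of oracle answers. Starting points are obtained from the oracles, and directions are normalized to unit length.

\subsection{Deterministic methods}
The proof uses a resisting oracle in the manner of \cite{NY}. We also allow the membership tests that are used in \cite{DFP}.

\begin{theorem}\label{th:det}
Let $n\ge2T+2$. For every deterministic method that makes at most $T$ LO calls and membership tests in total, there are compact convex sets $A,B\subset3\U$ such that $A\cap B$ contains a ball of radius $1$ and the output of the method is not in $A\cap B$.
\end{theorem}
\begin{proof}
We keep two lists $L_A$ and $L_B$, initially empty. Let the $i$-th query concern $C\in\{A,B\}$. If it tests a point $p_i$, answer yes exactly when $p_i\in\conv L_C$. If it is an LO call with direction $g_i$, choose a unit vector $e_i$ orthogonal to $g_i$ and to all earlier $g_j,e_j,p_j$. Append $a_i:=g_i+e_i$ to $L_C$, and return the earliest maximizer of $\ip{g_i}\cdot$ in $L_C$. When the method outputs $z$, choose a unit vector $e$ orthogonal to $z$ and to the at most $2T$ vectors $g_i,e_i,p_i$. Define
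$$
C:=\conv\big(L_C\cup(2e+\U)\big)\subset3\U,\qquad C\in\{A,B\}.
$$
Then $C\cap e^\perp=\conv L_C$.

The LO answers are correct, because the $i$-th has value at least $1$, while $\ip{g_i}\cdot\le1$ on $2e+\U$ and at all later $a_j$. Next, $\ip{a_i}{e_j}$ equals $0$ for $i<j$ and $1$ for $i=j$. So a convex combination of list points whose last positive weight has index $j$ is not orthogonal to $e_j$. A tested point is orthogonal to $e$ and to all later $e_j$, and hence the membership answers are correct too. The same relations show that the $a_i$ are linearly independent. Thus $A\cap B\cap e^\perp=\conv L_A\cap\conv L_B=\varnothing$, while $z\in e^\perp$.
\end{proof}

\subsection{Randomized methods}
We hide the normal of a face of $B$, and show that each call multiplies its overlap with the explored subspace by at most $1+O(\kappa^{-2})$, up to a small additive term. An argument of this type was used for eigenvector computation in \cite{SER}. The face is a Gaussian polytope; the fact that it contains a large ball goes back to \cite{Glu}. We use Gaussian concentration \cite[Theorem 5.6]{BLM}: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t>0$ with probability at most $\exp(-t^2/2)$.

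\begin{theorem}\label{th:rand}
There is $n_0$ such that the following holds for $n\ge n_0$ and $150\le\kappa\le n^{1/5}$. Every randomized method that accesses $B$ only through $T:=\lfloor\kappa^2\ln n/40000\rfloor$ LO calls fails with probability greater than $1/3$ to output a point of $A\cap B$, for some pair satisfying \eqref{eq:S} with $D/r=\kappa$. This is so even if $A$, $D$ and $r$ are known.
\end{theorem}
\begin{proof}
Put $D:=4\sqrt n$ and $r:=D/\kappa$, so that $r^2\ge16n^{3/5}\ge2T$. By averaging over the random choices of the method, it suffices to construct a random pair that is admissible with probability $1-o(1)$, and on which every deterministic method succeeds with probability at most $1/2+o(1)$. All terms $o(1)$ are uniform in $\kappa$ and in the method. We may assume that the method makes exactly $T$ calls and is defined for all answers.

\medskip\noindent{\it The instance.}
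Fix a subspace $F$ of dimension $\lfloor n/2\rfloor$ and a unit vector $a\perp F$. Let $e$ be a uniformly distributed unit vector. Given $e$, let $v_1,\ldots,v_L$ be independent standard Gaussian vectors in $e^\perp$, where $L:=\lceil\exp(51r^2)\rceil\le2\exp(n/25)$. Put $c:=a+3rP_Fe$ and
$$
A:=(a+F)\cap2\sqrt n\,\U,\qquad Q:=\conv\{v_1,\ldots,v_L\},\qquad B:=\conv\big(Q\cup(c+r\U)\big).
$$
With probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|P_Fe\|^2\ge\tfrac25,\qquad\tfrac12\sqrt n\le\|v_j\|\le2\sqrt n\ \mbox{ for all } j,\qquad h_Q(g)\ge8r\|g\|\ \mbox{ for all } g\in e^\perp .
\end{equation}
Indeed, $\|P_Fe\|^2$ tends to $1/2$ in probability. By concentration, each $v_j$ violates the second condition with probability at most $2\exp(-n/10)$ for large $n$. For the third, take a $(2/\kappa)$-net of the unit sphere of $e^\perp$ with at most $(1+\kappa)^n$ points. A standard normal variable exceeds $9r$ with probability at least $\exp(-50r^2)$. So a given net point $g$ has $h_Q(g)<9r$ with probability at most $\exp(-\exp(r^2))$. A union bound covers the net, and passing to the whole sphere loses at most $(2/\kappa)\cdot2\sqrt n=r$.

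Under \eqref{eq:good} we have $\|c\|\le4r$ and $\ip ce\ge6r/5-1\ge r$. Hence $c\in A$ and $A\cup B\subset2\sqrt n\,\U$, so the pair is admissible. Moreover,
\begin{equation}\label{eq:half}
c+r\U\subset5r\U,\qquad\quad B\subset\{x:\ip ex\ge0\}.
\end{equation}

\medskip\noindent{\it An auxiliary run.}
Run the method with the oracle of $Q$ that answers the $t$-th direction $g_t$ by the maximizing point $v_{j_t}$ of least index. Put $S_0:=\{0\}$, $S_t':=S_{t-1}+\R g_t$ and $S_t:=S_t'+\R v_{j_t}$. We claim that $\|P_{S_T}e\|^2\le1/2$ with probability $1-o(1)$.

First consider the increments $\zeta_t:=\|P_{S_t'}e\|^2-\|P_{S_{t-1}}e\|^2$ due to the queries. Fix a sequence $I$ of $t-1$ indices, and condition on $v_I:=(v_j)_{j\in I}$. By rotational invariance, $e$ is then uniform on the unit sphere of $(\spn v_I)^\perp$, and given $e$ the other $v_j$ are independent standard Gaussian vectors in $e^\perp$. Feeding the answers $v_I$ to the method determines $g_1,\ldots,g_t$ and $S_{t-1}$. The event $(j_1,\ldots,j_{t-1})=I$ depends only on the numbers $\ip{g_i}{v_j}$ with $i<t$. So both this event and the conditional law are invariant under the orthogonal maps that fix $S_{t-1}$ pointwise. Now $\zeta_t$ is zero or equals $\ip ue^2$ for a unit vector $u\perp S_{t-1}$ determined by $I$ and $v_I$. Its conditional mean on the event is therefore at most $1/(n-2T)$. Summing over $I$ gives $\mathbb E\,\zeta_t\le2/n$.

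Next consider the answers. For each $j$, let $S^{(j)}$ be the final subspace of the run in which $v_j$ is deleted from the list. Given $e$, it is independent of $v_j$, and its dimension is at most $2T\le r^2$. By concentration, $\|P_{S^{(j)}}v_j\|>12r$ has probability at most $\exp(-60r^2)$. So with probability $1-o(1)$, \eqref{eq:good} holds and $\|P_{S^{(j)}}v_j\|\le12r$ for all $j$. Assume this.

If the index $j:=j_t$ was returned before, then $S_t=S_t'$. Otherwise the two runs agree up to and including the query $g_t$, so $S_t'\subset S^{(j)}$. Write $v_j=v'+v''$ with $v':=P_{S_t'}v_j$. Then $\|v'\|\le12r$ and $\|v''\|^2\ge n/4-144r^2\ge n/8$. Since $v_j\perp e$, we have $\ip{v''}e=-\ip{v'}{P_{S_t'}e}$. Therefore
$$
\|P_{S_t}e\|^2=\|P_{S_t'}e\|^2+\frac{\ip{v''}e^2}{\|v''\|^2}\le\Big(1+\frac{18432}{\kappa^2}\Big)\|P_{S_t'}e\|^2 .
$$
It follows that $\|P_{S_T}e\|^2\le\exp(18432\,T/\kappa^2)\sum_t\zeta_t\le\sqrt n\sum_t\zeta_t$. The last expression has mean at most $2T/\sqrt n=o(1)$, and Markov's inequality proves the claim.

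\medskip\noindent{\it The output.}
By the claim, \eqref{eq:good} and \eqref{eq:half}, with probability $1-o(1)$ we have $h_Q(g_t)\ge8r/\sqrt2>5r\ge h_{c+r\U}(g_t)$ for all $t$. Let the oracle of $B$ return the maximizing $v_j$ of least index whenever there is one. Then the true run coincides with the auxiliary run. By \eqref{eq:half}, the output $z$ of that run can be correct only if $z\in A$ and $\ip ez\ge0$.

The point $z$ is a function of $v_1,\ldots,v_L$, and replacing $e$ by $-e$ preserves the joint law. So $\ip ez>0$ has probability at most $1/2$. Finally, fix a sequence $I$ of $T$ indices. The law of $\spn v_I$ is rotation invariant, and $T+\dim F+1\le n$. So almost surely $\spn v_I$ meets $F+\R a$ only at $0$, and hence misses $A$. Let $z_I$ be the output for the answers $v_I$. If $z_I\in A$, then $z_I\notin\spn v_I$, and the conditional law of $e$ given $v_I$ shows that $\ip e{z_I}\ne0$ almost surely. There are finitely many $I$. Hence the event that $z\in A$ and $\ip ez=0$ has probability zero, and the method succeeds with probability at most $1/2+o(1)$.
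\end{proof}

\section{Conclusions}\label{sec:concl}
With a random anchor and a small change in its inner loop, the alternating conditional gradient method keeps its convergence properties and, under \eqref{eq:S}, solves Problem~\eqref{eq:prob} exactly. For large $n$, $150\le\kappa\le n^{1/5}$, known $r$ and success probability $2/3$, the number of LO calls required lies between $\Omega(\kappa^2\log n)$ and $O(\kappa^2\log n\cdot\min\{\kappa^2,\log^2n\})$. We do not know whether the last factor can be removed. The guarantee is probabilistic: the output always lies in $A$ and within $\eta$ of $B$, but the method does not certify that it lies in $B$. The constants have not been optimized, and we report no numerical experiments. In particular, the accuracy $\eta$ in \eqref{eq:param} is far below standard machine precision. It would be useful to know whether an accuracy that is inverse polynomial in $nD/(\omega\delta)$ suffices in Algorithm~\ref{alg:anchor}.

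\end{document}
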